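# THE NUMBER OF SUB-PROBLEMS NEEDED TO CALCULATE A SURROGATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Consider a feasible program with $m$ given linear constraints, having arbitrary real coefficients, in $n$ integer variables between $0$ and $U$. An optimal surrogate constraint can be found by solving at most $1+m^2n\ln(U+1)$ one-constraint sub-problems. The main result is that this is best possible within a constant factor when $m\ge200$ and $n\ge m^2$, among deterministic or randomised methods which learn about the rest of the program only through such sub-problems. For large $m=n$, at least a constant multiple of $n^{5/2}$ are needed. Only sub-problems are counted, not the work done between them. The upper bound extends to mixed-integer programs whose continuous pieces belong to a known finite family.

*Key words:* Surrogate Duality, Integer Programming, Oracle Complexity, Cutting Planes, Centrepoints.

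## 1. Introduction

The surrogate dual of Glover [8] and Greenberg and Pierskalla [9] asks for the nonnegative combination of the constraints of a program which gives the tightest one-constraint relaxation. Dyer [7] gave a cutting-plane algorithm for it. He proved that the algorithm converges, and that it terminates within $|X|$ iterations when the underlying set $X$ is finite [7, Propositions 14 and 16]. He left the rate of convergence open. For a 0–1 program his bound may be $2^n$, and Section 5 shows that his algorithm can be exponentially slow with three constraints.

Müller et al. [15] extended the convergence theorem to several simultaneous aggregations. Boros [4] applied the ellipsoid method to 0–1 programs, and states his bound as $O(m^3)$ knapsack calls. Dokka, Letchford and Mansoor [6] proved that the surrogate dual is NP-hard, and solvable in pseudo-polynomial time under certain conditions. Counts obtained from volume arguments depend on the size of the data. For 0–1 programs with $B$-bit integer data, the standard argument gives $O(m^2(B+\log(mn)))$ sub-problems, as in the work of Maass and Turán [13] on threshold functions. For real data a condition number takes the place of $B$; see Dadush, Végh and Zambelli [5].

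This paper asks how many sub-problems are needed when the data are unrestricted. Proposition 3 replaces Dyer's $|X|$ by $1+m^2\ln|X|$, provided the possible constraint vectors are known. For linear constraints in bounded integer variables it gives $1+m^2n\ln(U+1)$. The principal result, Proposition 5, is the lower bound
$$c\,m\,n\,\min\{m,\sqrt n\}\,\ln(U+1)$$
for $m\le n$ and $\min\{m,\sqrt n\}\ge200$, in the black-box model of Section 2.1. Thus the worst-case number of sub-problems is $\Theta(m^2n\log(U+1))$ when $m\ge 200$ and $n\ge m^2$. The lower bound holds for knapsack constraints on disjoint sets of variables, with integer data of polynomial length.

The upper bound adapts known ideas. Centrepoint cutting planes were studied by Basu and Oertel [3], and Har-Peled and Jones [12] use them to bound a convex function over a finite set. Proposition 3 is also an analogue of the bound of Balcázar et al. [2] for learning from counterexamples; see also [11].

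The lower bound needs a different kind of argument. Surrogate constraints divide the integer box in only $(U+1)^{O(mn)}$ ways, so a bisection argument cannot give more than order $mn\log(U+1)$. Moreover, a threshold function on the $n$-cube can be identified from $O(n^2\log n)$ counterexamples if arbitrary inequalities may be proposed [13]. The bound $n^{5/2}$ shows that being confined to combinations of given constraints is polynomially more expensive. The device of making a method eliminate many candidates one at a time is related to Auer's lower bound for learning boxes [1].

Section 2 gives the model and some preliminary properties. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 contains an example.

## 2. The surrogate problem

### 2.1. Definition and discussion

The primal program is
$$\text{(P)}\qquad f^*=\min\{f(x): x\in X,\ g(x)\le0\}.$$
As in [7], $X$ is compact, $f$ is lower semicontinuous and $g:X\to R^m$ is continuous. It is assumed throughout that (P) is feasible and $m\ge2$. Put $S=\{u\in R^m:u\ge0,\ \sum u_i=1\}$ and
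$$X(u)=\{x\in X:u\cdot g(x)\le0\},\qquad w(u)=\min_{x\in X(u)}f(x),\qquad w^*=\sup_{u\in S}w(u).$$
A multiplier is *optimal* if $w(u)=w^*$. Positive multiples of $u$ are identified with $u$.

A *call* submits a multiplier $u$ to a solver, which returns a minimiser $x$ of $f$ on $X(u)$, together with $f(x)$ and $g(x)$. The solver may return any minimiser, and its choice may depend on earlier calls. A *method* is given part of the description of (P), and learns about the remainder only through calls. Its other computations are unrestricted. It has *budget* $Q$ if it never makes more than $Q$ calls. A randomised method must be correct with probability at least $2/3$ for every program and solver under consideration.

The program is *linear of size* $(m,n,U)$ if
$$X\subseteq\{0,1,\dots,U\}^n,\qquad g(x)=Ax-b,$$
where $U\ge1$ is an integer and the real $m\times n$ matrix $A$ and vector $b$ are given to the method. The set $X$ represents the constraints which stay in the sub-problem. The upper bound for such programs needs no knowledge of $X$ or $f$. The lower bound holds even if $f$ is linear and known.

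### 2.2. Properties

Three classical results will be used.

* *Helly's theorem* [14]. If a finite family of convex sets in $R^d$ has empty intersection, so has some subfamily of at most $d+1$ sets.
* *The centrepoint theorem* [14]. For each finite nonempty $T\subset R^d$ there is a point of $\operatorname{co}T$ such that every closed halfspace containing it contains at least $|T|/(d+1)$ points of $T$.
* *Grünbaum's theorem* [10]. A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

They are applied in the affine hull of $S$, where $d=m-1$. The first lemma uses the familiar lexicographic form of Helly's theorem.

**Lemma 1.** *Let $C_1,\dots,C_N$ be convex subsets of $S$, with $N\ge2$. There is a set $T\subset S$ with $|T|\le N^m$ which meets every nonempty set of the form $S\cap\bigcap_{v\in J}C_v$.*

**Proof.** Consider the index sets $J$ for which the intersection is nonempty, and choose a point $z_J$ in each such intersection. Let $C'_v=\operatorname{co}\{z_J:v\in J\}$, a compact subset of $C_v$. Let $u_J$ be the lexicographically least point of $S\cap\bigcap_{v\in J}C'_v$.

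The points of $S$ lexicographically smaller than $u_J$ form a convex set. This set and the $C'_v$, $v\in J$, have empty intersection. A subfamily given by Helly's theorem must include the former set, since the others all contain $z_J$. Hence $u_J=u_I$ for some $I\subseteq J$ with $|I|\le m-1$. There are therefore at most $1+N+\dots+N^{m-1}\le N^m$ distinct points $u_J$, and these form $T$. ∎

If $g(X)$ is finite, there are finitely many sets $X(u)$, so $w^*$ is attained. The next proposition is the standard volume bound. It is not new, and is recorded for comparison.

**Proposition 1.** *If $g$ is integer-valued and all $|g_i(x)|\le\Delta$, where $\Delta\ge1$ is known, then $O(m^2\log(m\Delta))$ calls suffice to find an optimal multiplier.*

**Proof.** Submit the centroid of the part of $S$ on which $u\cdot g(x)\ge0$ for all points $x$ returned so far. Until an optimal multiplier is submitted, this region contains
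$$P^*=\{u\in S:u\cdot g(x)\ge0\text{ whenever }x\in X,\ f(x)<w^*\},$$
and each call multiplies its volume by at most $1-1/e$.

An optimal multiplier satisfies all these inequalities $u\cdot g(x)\ge0$ strictly, so $P^*$ is a polytope of dimension $m-1$. By Cramer's rule each vertex is an integer vector divided by a positive integer not exceeding $(m\Delta)^m$. Any $m$ affinely independent vertices thus have determinant at least $(m\Delta)^{-m^2}$ in absolute value. This is the volume of their convex hull relative to $S$. An optimal multiplier is therefore submitted within the stated number of calls. ∎

## 3. A centrepoint algorithm

The algorithm uses the same cuts as Algorithm I of [7], but measures progress on a finite nonempty *test set* $T\subset S$.

**Algorithm A**

*Step 0:* $i\leftarrow1$, $T_1\leftarrow T$, $\bar w\leftarrow-\infty$.

*Step 1:* If $T_i=\emptyset$, stop. Otherwise let $u_i$ be a centrepoint of $T_i$.

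*Step 2:* Call the solver at $u_i$, obtaining $x_i$. If $f(x_i)>\bar w$, then $\bar w\leftarrow f(x_i)$ and $\bar u\leftarrow u_i$.

*Step 3:* $T_{i+1}\leftarrow\{u\in T_i:u\cdot g(x_i)>0\}$, $i\leftarrow i+1$. Go to Step 1.

The multipliers submitted need not belong to $T$.

**Proposition 2.** *Algorithm A stops after at most $1+m\ln|T|$ calls, with $\bar w=w(\bar u)\ge\max_{u\in T}w(u)$.*

**Proof.** Since $u_i\cdot g(x_i)\le0$, the centrepoint property gives $|T_{i+1}|\le(1-1/m)|T_i|$. This proves the bound on the calls. If $u$ is removed at iteration $i$, then $x_i\in X(u)$, so $w(u)\le f(x_i)\le\bar w$. ∎

**Proposition 3.** *Suppose that $g(X)$ is contained in a known set of $N\ge2$ vectors. Then $w^*$ and an optimal multiplier can be found with at most $1+m^2\ln N$ calls. For linear programs of size $(m,n,U)$, at most $1+m^2n\ln(U+1)$ calls suffice.*

**Proof.** Apply Lemma 1 to the sets $C_v=\{u\in S:u\cdot v>0\}$, where $v$ runs over the known vectors. Let $u^*$ be optimal. Some $u\in T$ lies in every $C_v$ which contains $u^*$. Then $X(u)\subseteq X(u^*)$, so $u$ is optimal, and Proposition 2 applies. In the linear case take $N=(U+1)^n$. ∎

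The same algorithm determines $w^*$ finitely for some infinite sets $X$, where the theorems of [7, 15] give convergence in the limit. In the next proposition the sets $X_v$ may be thought of as the pieces of a mixed-integer nonlinear program obtained by fixing its integer variables.

**Proposition 4.** *Let $X_1,\dots,X_N$, $N\ge2$, be known compact sets on which $f$ and $g$ are known and satisfy the continuity assumptions of Section 2.1. Suppose that $X=\bigcup_{v\in J}X_v$ for an unknown $J$. For every $\delta>0$, at most $1+2m^2\ln N$ calls suffice to find $w^*$ exactly, together with a multiplier $\bar u$ such that $w(\bar u)>w^*-\delta$. It is not assumed that $w^*$ is attained.*

**Proof.** Let $w_v$ be the surrogate function of $X_v$, taken as $+\infty$ where its sub-problem is infeasible. Then $w=\min_{v\in J}w_v$. The set
$$C_v(\alpha)=\{u\in S:w_v(u)>\alpha\}$$
is convex, being defined by the inequalities $u\cdot g(x)>0$ for $x\in X_v$ with $f(x)\le\alpha$.

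For $1\le|I|\le m$ put $\alpha_I=\sup_u\min_{v\in I}w_v(u)$. Clearly $w^*\le\alpha_I$ if $I\subseteq J$. If $\alpha$ is less than all these numbers, Helly's theorem gives a point common to the $C_v(\alpha)$, $v\in J$, so $w^*>\alpha$. Hence $w^*$ is the least $\alpha_I$ with $I\subseteq J$. In particular it belongs to the known set $V$ of all finite values $\alpha_I$, and $|V|\le N^m$.

Reduce $\delta$, if necessary, below every gap between elements of $V$. For each $\alpha\in V$ apply Lemma 1 to the sets $C_v(\alpha-\delta)$, and let $T$ be the union of the resulting test sets. Then $|T|\le N^{2m}$, and $w>w^*-\delta$ at some point of $T$. Algorithm A gives $w^*-\delta<\bar w\le w^*$. Thus $w^*$ is the least element of $V$ which is not less than $\bar w$. ∎

## 4. A lower bound for linear constraints

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. Let $m\le n$ and $\mu=\min\{m,\sqrt n\}\ge200$. Suppose that a deterministic or randomised method with budget $Q$ finds an optimal multiplier for linear programs of size $(m,n,U)$, or else that it finds their value $w^*$.*

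*(a) Then*
$$Q\ge c\,\mu\,m\,n\ln(U+1).$$
*This holds even if the method need only succeed for integer $A,b$ with entries of $O(n^3\log(mU))$ bits.*

*(b) Let $U=1$, and let $K$ be an integer with $1\le K\le\log_2n$. Then $Q\ge c\,\mu\,m\,n/K$, even if the method need only succeed for integer $A,b$ with entries of $O(n^{1+2/K}\log m)$ bits.*

*In both cases it may be assumed that $A\ge0$, that each column of $A$ has at most one nonzero entry, that $f$ is one of the variables, and that $X$ is the integer box cut by one unknown linear inequality.*

The idea is as follows. The solver conceals an optimal multiplier and discloses it in about $\mu$ phases. Each phase offers about $\mu$ candidates, each described by about $mn\log(U+1)/\mu$ random bits. Only one candidate is genuine, and a candidate is tested only after all its bits have been disclosed.

The difficulty is that a method may submit a mixture of candidates, weighted so that their uncertainties are of equal size. Cutting off such a mixture might require information about all of them. Lemma 2 chooses the coefficients so that no weighting achieves this in more than half of the relevant coordinates.

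### 4.1. Parameters and exponents

In case (a) put $K=1$. In both cases put
$$t=\lfloor\mu/200\rfloor,\qquad p=3t,\qquad D=\lfloor n/(48t)\rfloor,\qquad R=8p+D,\qquad L=1+\lfloor\log_4U\rfloor .$$
Thus $K=1$ or $L=1$. Let $q$ be the largest multiple of $4p$ not exceeding $m/16$. Since $4p\le m/16$,
$$t\ge\mu/400,\qquad q\ge m/32,\qquad tD\ge n/96,\qquad 4^{L-1}\le U<4^L. \tag{1}$$
Divide the indices $j=1,\dots,q$ into $4p$ groups of equal size, and let $\kappa(j)\in\{1,\dots,4p\}$ be the group of $j$. Finally put
$$\omega=\lceil n^{2/K}\rceil,\qquad W=4p\omega,\qquad\Lambda=W+1 .$$

The use of random integers to suppress ties is in the spirit of the isolation lemma [16].

**Lemma 2.** *There are integers $\beta_{kr}\in\{1,\dots,W\}$, for $1\le k\le p$ and $1\le r\le R$, with the following property. Given $z\in Z^p$ and $\rho\in\{0,\dots,D-1\}^p$, call group $\kappa$ crowded if some two consecutive residue classes modulo $\Lambda$ together contain more than $K$ of the $2p$ numbers*
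$$z_k+\beta_{kr}\qquad(1\le k\le p,\quad r=2\kappa+\rho_k,\ 2\kappa+\rho_k+1),$$
*counted with multiplicity. Then, for every $z$ and $\rho$, fewer than half of the groups are crowded.*

**Proof.** Choose the $\beta_{kr}$ independently and uniformly, and fix $z$ and $\rho$. A group is crowded with probability at most
$$\pi=\Lambda(2p)^{K+1}(2/W)^{K+1}=\Lambda\omega^{-K-1}.$$
Different groups involve disjoint sets of the $\beta_{kr}$. So the probability that at least $2p$ groups are crowded is at most $2^{4p}\pi^{2p}$.

Only the residues of $z$ matter, so there are $(\Lambda D)^p$ cases. Since $\Lambda\le5p\omega$, the total probability of failure is at most
$$(16\Lambda^3D\,\omega^{-2K-2})^p\le(2000\,p^3D\,\omega^{1-2K})^p .$$
Now $t^2\le n/40000$ and $tD\le n/48$ give $2000p^3D<n^2\le\omega^{2K-1}$. The probability is therefore less than one. ∎

Fix such integers, and define
$$\Gamma=8pU,\qquad\gamma_{kr}=\Gamma^{-\Lambda r-\beta_{kr}},\qquad\epsilon=\Gamma^{-\Lambda(R+1)-2}.$$
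Then
$$\gamma_{k,r+1}\le\Gamma^{-2}\gamma_{kr},\qquad\Gamma^2\epsilon\le\gamma_{kr}\le\Gamma^{-1}. \tag{2}$$

### 4.2. The programs

Name the first $t+1+p+q\le m$ coordinates of a multiplier $u$
$$\sigma_1,\dots,\sigma_{t+1},\qquad\xi_1,\dots,\xi_p,\qquad y_1,\dots,y_q .$$
Any remaining coordinates correspond to constraints $0\le0$. The *basic forms* are the following linear functions of $u$:
$$\sigma_i,\qquad\epsilon\sigma_i,\qquad\xi_k,\qquad\gamma_{kr}\xi_k,\qquad y_j .$$
A form is *admissible* if it is a combination of basic forms with integer coefficients in $[-2U,2U]$.

To each basic form $\ell$ assign four variables $x_{\ell1},\dots,x_{\ell4}\in\{0,\dots,U\}$, and define $g(x)=Ax-b$ by
$$u\cdot g(x)=\epsilon^{-1}\sum_\ell(x_{\ell1}+x_{\ell2}+x_{\ell3}+x_{\ell4}-2U)\,\ell(u).$$
Thus every admissible form is represented, up to the factor $\epsilon^{-1}$, by a point of the box. One further variable $x_0$ is the objective, $f(x)=x_0$. The number of variables used is
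$$1+4(2t+2+p+pR+q)\le317t^2+12tD+4q\le n,$$
and any others are given zero columns.

The matrix $A$ is nonnegative and integral, with at most one nonzero entry in each column. The entries of $A$ and $b$ have $O(\Lambda R\log\Gamma+\log(nU))$ bits. Since $pR=O(n)$, this is $O(n^{1+2/K}\log(mU))$, as required.

The set $X$ is random. Choose a uniformly random sequence $k_1,\dots,k_t$ of distinct elements of $\{1,\dots,p\}$, called the *winners*. For $i\le t$, $k\le p$ and $j\le q$, let
$$a^i_{kj}=\sum_{s=0}^{D-1}\ \sum_{l=1}^{L}\theta^i_{kjsl}\,4^{L-l}\gamma_{k,\,2\kappa(j)+s},$$
where the $\theta$'s are fair 0–1 bits, independent of one another and of the winners.

The bits of each number are ordered first by $s$ and then by $l$. Those with a given $s$ form *block* $s$. It is convenient to append a block $s=D$ of zeros, with weights given by the same formula. By (1) and (2), each weight is at most a quarter of the preceding one, and
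$$0\le a^i_{kj}\le2U/\Gamma\le1/12. \tag{3}$$

The concealed multiplier $u^*$ has coordinates
$$\sigma_i=\epsilon^i,\qquad\xi_{k_i}=2\epsilon^i,\qquad y_j=\sum_{i=1}^t2\epsilon^ia^i_{k_ij},$$
and all its other coordinates are zero. A form is *valid* if it is admissible and positive at $u^*$.

Take $M$ larger than every value of $|u^*\cdot g(x)|$ on the box, and put
$$X=\{x\in\{0,\dots,U\}^n:u^*\cdot g(x)+Mx_0>0\}.$$
Define $X'$ in the same way with $\ge$ in place of $>$.

The set $X$ contains a point with $x_0=1$ and $g=0$, and $u^*$ excludes all its points with $x_0=0$. Hence $w^*=1$ for $X$. The set $X'$ contains a point with $x_0=0$ and $g=0$, so $w^*=0$ for $X'$.

If a valid form is nonpositive at $u$, a point representing it with $x_0=0$ solves the sub-problem at $u$ for both $X$ and $X'$. To *return the form* will mean to return such a point, chosen by a fixed rule.

### 4.3. The solver

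The solver passes through phases $i=1,\dots,t$, and keeps its state from one call to the next. At the start of phase $i$ it has disclosed $k_h$ and all the $a^h_{k_hj}$ for $h<i$. Write
$$\eta_j=y_j-\sum_{h<i}a^h_{k_hj}\,\xi_{k_h}.$$

The numbers $a^i_{kj}$ are regarded as the entries of an array with rows $k$ and columns $j$. The solver keeps a set $\mathcal A$ of *live* rows. Initially this consists of all rows except the earlier winners, and it always contains $k_i$.

The bits of each entry are disclosed in order. For the current phase let $\bar a_{kj}$ be the sum contributed by the disclosed bits, let $d_{kj}$ be the weight of the next bit, and let $s_{kj}$ be the block containing that bit. Then
$$\bar a_{kj}\le a^i_{kj}\le\bar a_{kj}+2d_{kj}. \tag{4}$$
To *advance* an entry is to disclose the rest of its current block.

Each live row has a *level* $\rho_k\in\{0,\dots,D-1\}$, initially zero. An entry is *low* if $s_{kj}=\rho_k$. The following condition will hold before every step.

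> (I) In each live row at least $q/2$ entries are low. Every other entry of the row is at the start of block $\rho_k+1$.

**Lemma 3.** *At every moment of phase $i$ the following forms are valid:*
$$F=2\epsilon\sigma_i-\sigma_{i+1},\qquad G=\sum_{k\in\mathcal A}\xi_k-\sigma_i,$$
$$F_j^-=\sigma_{i+1}+\eta_j-\sum_{k\in\mathcal A}\bar a_{kj}\xi_k,\qquad F_j^+=\sigma_{i+1}-\eta_j+\sum_{k\in\mathcal A}(\bar a_{kj}+2d_{kj})\xi_k .$$

**Proof.** The earlier winners are not live. So in $F_j^\pm$ the coefficient of a basic form $\gamma_{kr}\xi_k$ comes from one block of one entry, possibly with twice the next weight added. Its absolute value is at most $2\cdot4^{L-1}\le2U$. All other coefficients are at most $2$ in absolute value. The forms are therefore admissible.

Clearly $F(u^*)>0$, and $G(u^*)>0$ because $k_i\in\mathcal A$. In $F_j^\pm(u^*)$ the terms from earlier winners cancel. The term from $k_i$ is nonnegative by (4). By (3), the later winners contribute at least
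$$-\tfrac1{12}\sum_{h>i}2\epsilon^h>-\epsilon^{i+1}.$$
Since $\sigma_{i+1}=\epsilon^{i+1}$ at $u^*$, both forms are positive there. ∎

The next lemma is the central point. For any multiplier which passes the tests $F$ and $G$, a single low entry can be made to dominate its column.

**Lemma 4.** *Suppose that (I) holds, and that $u\ge0$ satisfies $F(u)>0$ and $G(u)>0$. Using only $u$ and the disclosed data, one can select a column $j$, a low entry $(k,j)$, and at most $K-1$ further low entries of that column, all in live rows, with the following property. After the further entries have been advanced, $\lambda=d_{kj}\xi_k$ satisfies*
$$\sum_{k'\in\mathcal A\setminus\{k\}}d_{k'j}\xi_{k'}\le\lambda/8,\qquad\sigma_{i+1}\le\lambda/8. \tag{5}$$

**Proof.** Let $\mathcal A^+$ be the set of live rows with $\xi_k>0$. It is nonempty because $G(u)>0$. For $k\in\mathcal A^+$ define the integer $z_k$ by $\Gamma^{-z_k-1}<\xi_k\le\Gamma^{-z_k}$. Give each entry of such a row the *height*
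$$H_{kj}=\Lambda s_{kj}+\beta_{k,\,2\kappa(j)+s_{kj}}+z_k .$$
The definition of the weights gives
$$\Gamma^{-H_{kj}-1}<\Gamma^{2\Lambda\kappa(j)}d_{kj}\xi_k\le U\,\Gamma^{-H_{kj}}. \tag{6}$$
Since $\Lambda=W+1$, an entry in block $\rho_k+1$ is higher by at least $2$ than any entry of the same row in block $\rho_k$. Likewise, advancing an entry raises its height by at least $2$.

Apply Lemma 2 to these $z_k$ and $\rho_k$, taking both as zero for rows outside $\mathcal A^+$. Call a column *good* if its group is not crowded. More than $q/2$ columns are good. Among the entries in good columns and in rows of $\mathcal A^+$, let $(k,j)$ have the least height, $H$.

Column $j$ is good, so at most $K$ of its entries have height $H$ or $H+1$. All of these are low. To see this, suppose that $(k',j)$ is one of them and is not low. By (I), row $k'$ has a low entry in some good column. That entry has height at most $H_{k'j}-2<H$, contradicting the choice of $H$.

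Advance all these entries except $(k,j)$. Every other entry of column $j$ in a row of $\mathcal A^+$ now has height at least $H+2$. By (6), each contributes at most $\lambda U/\Gamma=\lambda/(8p)$ to the sum in (5). This proves the first inequality. It also shows that $\lambda$ is the largest of the numbers $d_{k'j}\xi_{k'}$, $k'\in\mathcal A$.

Since $G(u)>0$, some live row has $\xi_{k'}>\sigma_i/p$. Hence, by (2) and $F(u)>0$,
$$\lambda\ge\Gamma^2\epsilon\sigma_i/p\ge\Gamma^2\sigma_{i+1}/(2p)\ge8\sigma_{i+1}.$$
This is the second inequality. ∎

The solver answers a call at $u$ as follows.

1. If $F(u)\le0$ or $G(u)\le0$, return that form.
2. Otherwise take a *step*: advance the further entries given by Lemma 4, and then disclose the next bit of $(k,j)$. If one of the updated forms $F_j^\pm$ is nonpositive at $u$, record it.
3. In each live row which now has fewer than $q/2$ low entries, advance the remaining low entries and increase the level by one.
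4. *Test* in turn the rows whose level has reached $D$, by disclosing whether the row is $k_i$. If it is not, delete it from $\mathcal A$. If it is, end the phase and start the next.
5. Return the recorded form, if there is one. Otherwise repeat from 1.

A step changes only low entries, so operations 3 and 4 restore (I). When phase $t$ ends, the solver is *exhausted*, and from then on it returns arbitrary optimal solutions. By Lemma 3 all its answers are correct. Until exhaustion they depend only on the submitted multipliers and the disclosed data, and are the same for $X$ and $X'$.

**Lemma 5.** *Conditionally on everything preceding it, a step records a form with probability at least $1/2$.*

**Proof.** Condition also on the bits disclosed in advancing the further entries. The next bit of $(k,j)$ is still fair. Let $V_1$ be the value of $F_j^-(u)$ which results if this bit is $1$, and $V_0$ the value of $F_j^+(u)$ which results if it is $0$. The new weight $d_{kj}$ is at most a quarter of the old one. So (5) gives
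$$V_0+V_1\le2\sigma_{i+1}-\lambda+\frac\lambda2+2\sum_{k'\in\mathcal A\setminus\{k\}}d_{k'j}\xi_{k'}\le0 .$$
At least one of the two outcomes therefore produces a nonpositive form. ∎

### 4.4. Counting the calls

**Lemma 6.** *For any method, the probability that the solver is exhausted within $Q$ calls is at most $8KQ/(t^2qDL)$.*

**Proof.** By Lemma 5 the expected number of steps in $Q$ calls is at most $2Q$.

Consider the blocks which are completed during steps, as opposed to those completed in operation 3. If $K=1$, each takes $L$ steps. If $L=1$, a step completes at most $K$ of them. In either case their number is at most $K/L$ times the number of steps.

Each increase in the level of a row requires more than $q/2$ such blocks in that row, and a row is tested only after $D$ increases. The expected number of tests is therefore at most
$$\tau=\frac{4KQ}{qDL}.$$

Given the disclosed data, $k_i$ is uniformly distributed on $\mathcal A$. At each of the first $t$ tests of a phase, $|\mathcal A|\ge3t-2(t-1)>t$. The expected number of winners found at such tests is thus at most $\tau/t$. Any other winner is preceded by at least $t$ tests in its own phase, so the expected number of these is also at most $\tau/t$.

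Exhaustion requires $t$ winners. By Markov's inequality its probability is at most $2\tau/t^2$. ∎

**Proof of Proposition 5.** Suppose first that the method finds an optimal multiplier. Run it on $X$, and submit its output as one further call. Unless the solver is then exhausted, the output has $w=0<w^*$. So exhaustion within $Q+1$ calls has probability at least $2/3$.

Suppose instead that the method finds $w^*$. Run it on $X$ and on $X'$ with the same random choices. Unless the solver is exhausted, the two runs give the same output, and at most one is correct. The two probabilities of success sum to at least $4/3$. So exhaustion within $Q$ calls has probability at least $1/3$.

In either case Lemma 6 gives
$$Q+1\ge\frac{t^2qDL}{24K}.$$
Since $q\ge12$, $n\ge40000$ and $K\le\log_2n$, the right side is at least $n/(192K)\ge2$. Hence $Q\ge t^2qDL/(48K)$. By (1), this is at least an absolute constant times $\mu mn\ln(U+1)/K$. The assertions about the data were verified in Section 4.2. ∎

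**Corollary 1.** *For $m\ge200$ and $n\ge m^2$, the least budget which suffices for all linear programs of size $(m,n,U)$ is $\Theta(m^2n\log(U+1))$. This holds for finding an optimal multiplier and for finding $w^*$, with or without randomisation.*

**Proof.** Combine Propositions 3 and 5(a). ∎

Proposition 5(b) shows that the better of the two upper bounds is nearly optimal over a wide range of data lengths.

**Corollary 2.** *There is an absolute constant $C$ such that the following holds for $m\ge200$, $n\ge m^2$ and $B\ge Cm^2\log m$. The least budget for linear programs of size $(m,n,1)$ with $B$-bit integer $A,b$ is*
$$\Omega\!\left(\frac{m^2\min\{n,B\}}{\log m\,\log n}\right)\qquad\text{and}\qquad O\big(m^2\min\{n,\ B+\log n\}\big).$$

**Proof.** The upper bound follows from Propositions 1 and 3. For the lower bound use only $n'=\min\{n,\lfloor B/(C\log m)\rfloor\}\ge m^2$ of the variables, and take $K=\lfloor\log_2n'\rfloor$ in Proposition 5(b). The data then have $O(n'\log m)$ bits, which is at most $B$ if $C$ is large enough. ∎

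## 5. Example

This example shows that the bound $|X|$ is attained by Algorithm I of [7], even with three linear constraints. That algorithm, with its parameter $\theta=1$, submits the point of $S$ which maximises the least signed distance to the cuts found so far.

Let $n\ge4$ and $N=2^{n-3}$. For $x\in\{0,1\}^n$ write $j=\sum_{i\ge4}2^{i-4}x_i$, and put
$$g(x)=x_1(0,1,0)+x_2(1,-N,0)+x_3(0,0,N)-j(1,1,1),$$
$$f(x)=3N(1-x_1-x_2-x_3)+x_1+2x_2+3j .$$
Let $X$ consist of the following $N+3$ points, in which the variables not mentioned are zero.

| Point | Cost | Cut on $S$ |
|---|---|---|
| $x_3=1$, with $j=0,\dots,N-1$ | $3j$ | $u_3\ge j/N$ |
| $x_1=1$ | $1$ | $u_2\ge0$ |
| $x_2=1$ | $2$ | $u_1\ge Nu_2$ |
| the origin | $3N$ | none, as it is feasible for (P) |

Start Algorithm I at $(1,0,0)$. Its first three multipliers are $(1,0,0)$, $(0,0,1)$ and $(0,\frac12,\frac12)$, which yield the points of costs $0$, $1$ and $2$.

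Thereafter, if $u_3\ge j/N$ is the last cut of its kind, the remaining region is a triangle and the algorithm submits its incentre. This point is equidistant from the lines $u_2=0$ and $u_3=j/N$, so
$$0<u_3-j/N=u_2<1/N .$$
The unique solution of the sub-problem is therefore the point with index $j+1$, or the origin if $j=N-1$. Algorithm I thus solves all $2^{n-3}+3$ sub-problems. Algorithm A, with the test set of Proposition 3, solves at most $1+9n\ln2$.

## 6. Discussion and conclusions

For linear constraints in bounded integer variables, the termination bound of [7] has been reduced from $(U+1)^n$ to $O(m^2n\log(U+1))$ sub-problems. When $m\ge200$ and $n\ge m^2$, no method in the model of Section 2.1 can improve on this by more than a constant factor. The objective in Section 4 is known, so those programs also fall under Proposition 4, with the points of the box as the pieces. That proposition is therefore sharp in the same range.

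Only calls to the solver have been counted. The test sets used here may be exponentially large in $n$, and in Proposition 4 their construction requires the exact solution of smaller surrogate duals. Algorithm A is not claimed to run in polynomial time, and for short integer data Proposition 1 gives the better count. Whether a polynomial-time method can attain the data-independent bound is left open.

The range $\sqrt n<m\le n$ is not settled either. For 0–1 programs with $n$ large, the bounds obtained there are $\Omega(mn^{3/2})$ and $O(m^2n)$. The restriction in the lower bound arises because each of the $p$ candidates needs on the order of $p$ coefficients of different magnitudes, which forces $p^2=O(n)$.
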